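\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\BR}{\mathcal{BR}_\phi}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\uV}{\underline{V}}
\newcommand{\uW}{\underline{W}}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Bayesian Reinforcement Learning Below the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian reinforcement learning is commonly analyzed under independent Dirichlet priors on the transitions, with the minimax rate $\sqrt{LSAT}$ as the benchmark. Here $L$ is the horizon, $S$ counts the states over all layers, $A$ counts the actions and $T$ the timesteps. We show that the optimal rate for this class of priors is smaller, and we determine it. We modify K-learning by capping each value estimate at a random height above its prior mean. For every prior in the class, with $\sigma$-sub-Gaussian reward noise, the resulting algorithm has Bayes regret
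\[
O\Big(\sqrt{(\sigma^2+L/\log A)\,SAT}+LSA\log^2 (2T)\Big),
\]
where only a universal constant is hidden. We also construct priors in the class on which no algorithm improves the leading term by more than a constant factor.
\end{abstract}

\section{Introduction and related work}

A reinforcement learning agent placed in an unknown Markov decision process (MDP) must give up some reward in order to learn. When the MDP is drawn from a known prior, the expected total loss is called the Bayes regret. The usual prior for tabular problems makes the transition distributions independent and Dirichlet \cite{osband,klearning,vapor}. For this class O'Donoghue \cite{klearning} proved that K-learning, which plans with a risk-seeking exponential utility, has Bayes regret at most
\begin{equation}\label{e-old}
2\sqrt{(\sigma^2+L^2)\,SAT\log A\,(1+\log (T/L))}.
\end{equation}
The variational algorithm of \cite{vapor} has the same rate up to logarithms. Both papers measure their bounds against the minimax lower bound $\Omega(\sqrt{LSAT})$ \cite{jin,domingues}.

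Other algorithms attain the minimax rate. We state their guarantees in our notation, for bounded rewards and layers of equal size. Azar et al.\ \cite{azar} reach it up to logarithms for large $T$, and Zhang et al.\ \cite{zhang} do so for all $T$. Goo and Hong \cite{goo} prove that posterior sampling has Bayes regret $\tilde O(\sqrt{LSAT}+S^2A)$ under any prior. The sharpest leading term is due to Zamir et al.\ \cite{zamir}, who obtain $O(\sqrt{LSAT}+LS^2A\log^2T)$ with known rewards. Each of these results implies a Bayes regret bound for Dirichlet priors, and none can go below $\sqrt{LSAT}$.

However, the minimax lower bound is not proved with a Dirichlet prior. It hides one slightly better action among many identical ones. Under a Dirichlet prior, an action that is far above its prior mean is much more likely to win by a small margin than by a large one. An agent can therefore overlook a good fraction of such actions at little cost. We show that this is worth exactly a factor of order $\sqrt{\log A}$ in the cost of learning the transitions.

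Our bound is uniform over the class, so the prior may depend on $T$, as it may in \eqref{e-old}. This differs from fixing a smooth prior and letting $T$ grow, which gives regret of order $\log^2T$ in bandits, with a constant that depends on the prior \cite{lai}.

Several of our tools come from earlier work. The exponential utility is from \cite{klearning}, and stochastic optimism is from \cite{osband}. Confidence levels that fall with the sample size are from MOSS \cite{moss} and were carried over to MDPs in \cite{zamir}. Doubling batches, and the union bound over the order in which they fill, are from \cite{zhang}. Offsetting estimation errors against action gaps follows \cite{sj}, and the variance of a value error is bounded as in \cite{goo}. Lower envelopes of indices appear in \cite{weber}, and random subsampling of arms is studied in many-armed Bayesian bandits \cite{bayati}. To our knowledge the new elements are the prior-based caps, their analysis by exponential tilting, and the resulting rate.

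\subsection{Summary of main results}
\begin{itemize}
\item We give a dynamic programming algorithm whose Bayes regret has leading term $\sqrt{(\sigma^2+L/\log A)SAT}$ under the assumption of \cite{klearning} (Theorem~\ref{t-upper}). The cost of learning the transitions is smaller than in \eqref{e-old} by a factor of order $\sqrt{L\log (T/L)}\,\log A$, and smaller than the minimax rate by $\sqrt{\log A}$. The additive term is linear in $SA$.
\item We prove a matching lower bound within the same class of priors (Theorem~\ref{t-lower}). For large $T$ this determines the worst-case Bayes regret up to a universal constant, jointly in $\sigma$, $L$, $S$, $A$ and $T$.
\end{itemize}

\section{Markov decision processes}

We use the layered model of \cite{klearning}. The $S$ states are partitioned into layers $\Sc_1,\dots,\Sc_L$, and each state has $A\ge2$ actions. We write $x=(s,a)$ for a state-action pair and $m=SA$ for the number of pairs. An episode starts at a state of $\Sc_1$ drawn from a fixed distribution $\rho$. Playing $x$ in layer $l$ yields a reward with mean $\mu_x$ and, independently, a next state drawn from a distribution $P_x$ on $\Sc_{l+1}$. The layer $\Sc_{L+1}$ consists of one terminal state, at which all value functions are zero.

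For a distribution $p$ and a function $f$, let $pf$ and $\Var_pf$ be the mean and variance of $f$ under $p$. We abbreviate $\Var_{P_x}$ to $\Var_x$. The optimal values satisfy
\[
Q^\star(x)=\mu_x+P_xV^\star,\qquad V^\star(s)=\max_aQ^\star(s,a).
\]
We write $g_x=V^\star(s)-Q^\star(x)\ge0$ for the gap of $x$, and $v_x=\Var_xV^\star$. A policy $\pi$ visits $x$ with probability $\lambda^\pi(x)$ and has expected return $J^\pi=\sum_x\lambda^\pi(x)\mu_x$. The optimal return is $J^\star=\rho V^\star$. For every $f$ that vanishes at the terminal state, telescoping gives
\begin{equation}\label{e-tel}
\sum_x\lambda^\pi(x)\big(f(s)-P_xf\big)=\rho f .
\end{equation}

\subsection{Regret}
The MDP $\Mc$ is drawn from a known prior $\phi$. The agent plays policies $\pi^1,\dots,\pi^N$ over $T=NL$ timesteps, and we write $\lambda^t=\lambda^{\pi^t}$. Its Bayes regret is
\begin{equation}\label{e-br}
\BR(T)=\E\sum_{t=1}^N\big(J^\star-J^{\pi^t}\big)=\E\sum_{t=1}^N\sum_x\lambda^t(x)g_x ,
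\end{equation}
where the second equality is \eqref{e-tel} with $f=V^\star$.

\section{Capped K-learning}

This section describes the algorithm and states the results. The proofs are in the appendix. Our assumption is that of \cite{klearning}.

\begin{assumption}\label{a-main}
Under $\phi$ the variables $\mu_x\in[0,1]$ and $P_x$ are all independent, and $P_x$ is Dirichlet with parameter $\kappa_x\bar P_x$, where $\kappa_x>0$ and $\bar P_x$ is a distribution. The reward noise is additive and $\sigma$-sub-Gaussian.
\end{assumption}

Thus $\bar P_x$ is the prior mean and $\kappa_x$ is the total pseudo-count. Zero entries of $\bar P_x$ are allowed and denote impossible transitions.

\subsection{Certainty equivalent values and exponential tilts}
The certainty equivalent value of $f$ under $p$ at temperature $\tau>0$ is
\[
\CE_\tau(p,f)=\tau\log pe^{f/\tau}.
\]
It is at least $pf$, nondecreasing in $f$, and nonincreasing in $\tau$. For a given $f$ and $\eta\in\mathbb R$, let $p^\eta$ be the distribution proportional to $p(\cdot)e^{\eta f(\cdot)}$. If $P$ is Dirichlet with parameter $\kappa\bar P$, then for $\eta>0$ and every measurable $H\ge0$,
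\begin{equation}\label{e-tilt}
\E H(P^{-\eta})=\E\Big[H(P)\exp\Big(\eta\kappa\big(\bar Pf-\CE_{1/\eta}(P,f)\big)\Big)\Big].
\end{equation}
This identity is the only property of the Dirichlet distribution used in the upper bound.

It has two consequences. A downward tilt lowers a value by about $\eta\Var_Pf$, and it multiplies the probability of exceeding $\bar Pf+y$ by at most $e^{-\eta\kappa y}$. So the agent can afford to thin out high values at that rate. An upward tilt turns a nearly optimal action into the unique optimal one. Each state has at most one such action, so few actions can be nearly optimal unless they need a very unlikely deviation to win.

\subsection{Optimistic Bellman operator}
Batch $k\ge0$ of a pair $x$ consists of its visits numbered $2^k,\dots,2^{k+1}-1$. It has size $n_k=2^k$, average reward $\hat\mu_{x,k}$ and empirical next-state distribution $\hat P_{x,k}$. For the rewards we use a MOSS bonus. With $\bar n=T/m$, let $\tilde\mu_{x,k}$ be the projection onto $[0,1]$ of
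\[
\hat\mu_{x,k}+\sigma\sqrt{2\log\max(1,\bar n/n_k)/n_k}.
\]
For the transitions we use temperatures $\tau_0>\dots>\tau_M$ and an integer $h$, all specified below. We define an estimate based on the data and a level based on the prior:
\[
U_{x,k,j}(f;r)=\CE_{\tau_j}(\hat P_{x,k},f)+\frac{8(r+1)\tau_j}{n_k},
\qquad
F_x(f;z)=\bar P_xf+\frac{\tau_0z}{100\kappa_x}.
\]
Before learning begins, each pair draws an independent exponential variable $\xi_x$ with mean one. The operator is
\begin{equation}\label{e-op}
W_{x,k}(f)=\min\Big\{\min_{j}U_{x,k,j}(f;j),\ \ F_x(f;\xi_x),\ \
\min_{j}\max\big\{U_{x,k,j}(f;|j-h|),\,F_x(f;2^{h-j})\big\}\Big\},
\end{equation}
where $j$ ranges over $0,\dots,M$. It is nondecreasing in $f$, and nonnegative when $f$ is.

The first term is a cautious estimate that ignores the prior. The second is the random cap, which limits the value of an action whatever the data show. The third is a quick test with a smaller bonus at low temperatures. Because this test makes more mistakes, it may lower the value only to a level set by the prior.

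\subsection{Choosing the temperatures}
We take
\begin{equation}\label{e-temps}
h=\lfloor\log_2\log_2A\rfloor,\quad q=2^h,\quad
M=\max\big(0,\lceil\tfrac12\log_2(qN/m)\rceil\big),\quad
\tau_j=2400\,L\,2^{M-j}.
\end{equation}
Thus $q$ is of order $\log A$. The analysis charges $NL^2/\tau_0$ for underestimating the optimal value and $m\tau_0/q$ for exploring. The choice \eqref{e-temps} balances these two costs.

\subsection{Regret analysis}

\begin{algorithm}[t]
\caption{Capped K-learning}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $N$, $\sigma$, and the prior parameters $(\kappa_x,\bar P_x)$
\State set the temperatures by \eqref{e-temps} and draw the variables $\xi_x$
\For{episode $t=1,\dots,N$}
\For{$l=L,\dots,1$}
\State for each unvisited pair $x$ of layer $l$, set $K^t(x)=L$
\State for the others, set $K^t(x)=\min\{L,\ \tilde\mu_{x,k}+W_{x,k}(V^t)\}$, with $k$ the last full batch of $x$
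\State set $V^t(s)=\max_aK^t(s,a)$ for $s\in\Sc_l$
\EndFor
\State play a policy $\pi^t$ that is greedy for $K^t$
\EndFor
\end{algorithmic}
\end{algorithm}

\newcommand{\upperthm}{There is a universal constant $C$ such that, for every prior satisfying Assumption~\ref{a-main} and every $T=NL$, Algorithm~\ref{alg} has
\[
\BR(T)\le C\sqrt{\Big(\sigma^2+\frac{L}{\log A}\Big)SAT}+C\,LSA\log^2(2T).
\]}
\begin{theorem}\label{t-upper}\upperthm\end{theorem}

The proof has two parts. First, although the K-values need not exceed the optimal values, they fall short by little on average over the prior. Second, the total overestimation at a pair can be offset against its gap. The first term of \eqref{e-op} alone leaves a cost of order $\tau_0$ per pair. We show that it is needed at only $O(A^{3/4})$ actions per state for each scale of the gap, apart from cases that are already cheap. For the remaining actions the other two terms reduce the cost to order $\tau_0/\log A$.

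\begin{theorem}\label{t-lower}
There is a universal constant $c>0$ with the following property. Let $A,L\ge2$, $S\ge4L$ and $\sigma\ge0$. For every sufficiently large $N$ there are layers $\Sc_1,\dots,\Sc_L$, an initial distribution, and a prior satisfying Assumption~\ref{a-main} with all $\kappa_x\ge1$, on which every algorithm has
\[
\BR(T)\ge c\sqrt{\Big(\sigma^2+\frac{L}{\log A}\Big)SAT}.
\]
\end{theorem}

Knowledge of the prior is necessary for Theorem~\ref{t-upper}. Every transition kernel is a limit of Dirichlet priors as $\kappa_x\to\infty$, and the expected regret of a fixed algorithm is continuous in the kernel. So for an algorithm that ignores the prior, the worst Bayes regret over the class is at least the minimax regret.

\section{Conclusions}
We determined the order of the worst-case Bayes regret under independent Dirichlet priors for large $T$. Learning the rewards, whose priors are arbitrary, costs $\sigma\sqrt{SAT}$. Learning the transitions costs $\sqrt{LSAT/\log A}$, which is below the minimax rate by an unbounded factor as $A$ grows.

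The result has limits. For bounded $A$ the leading term has the minimax order. We do not know whether the logarithms in the additive term are necessary, although that term is dominated once $N$ exceeds $SA$ by a polylogarithmic factor. The algorithm takes $N$ as input; restarting it with doubled values of $N$ removes this requirement and costs one more logarithm in the additive term. Our constants are large, and we make no claim about empirical performance.

\appendix
\section{Appendix}

Here we prove Theorem~\ref{t-upper}, giving the main argument first and the lemmas afterwards. We write $\lesssim$ for inequality up to a universal constant, and $y_+=\max(y,0)$.

If $N<m$ the regret is at most $Lm$, so we assume $N\ge m$. Let
\[
\Lambda=1+\lfloor\log_2N\rfloor,\qquad \vartheta=\tau_M/2=1200L,\qquad D^t=V^t-V^\star .
\]
Then $M$, $h$ and $\log m$ are at most $\Lambda$. Also $V^t$ takes values in $[0,L]$, so $|D^t|\le L$.

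We condition on the mean rewards throughout. We draw batches $k=0,\dots,\Lambda-1$ of every pair in advance and reveal their samples as the pair is visited. This does not change the law of the interaction. The collections consisting of $P_x$, $\xi_x$ and the batches of $x$ are independent across pairs.

\newtheorem*{restated}{Theorem~\ref{t-upper}}
\begin{restated}\upperthm\end{restated}

\begin{proof}
Let $\epsilon^t(x)=K^t(x)-\mu_x-P_xV^t$ be the surplus at $x$, and define
\[
\Sigma=\E\sum_{t,x}\lambda^t(x)\epsilon^t(x)_+,\qquad
\Omega=\E\sum_t(J^\star-\rho V^t),
\]
\[
\Psi=\sigma\sqrt{mT}+\frac{NL^2}{\tau_0}+\frac{m\tau_0}{q}+Lm\Lambda^2 .
\]
Since $\pi^t$ is greedy, \eqref{e-tel} gives $\rho V^t-J^{\pi^t}=\sum_x\lambda^t(x)\epsilon^t(x)$. Hence
\begin{equation}\label{e-dec}
\BR(T)\le\Omega+\Sigma .
\end{equation}
Lemma~\ref{l-opt} gives $\Omega\lesssim\Psi$, so it remains to bound $\Sigma$.

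At the first visit to a pair the surplus is at most $L$. When batch $k$ is in use, Lemma~\ref{l-surplus} gives
\begin{equation}\label{e-eps}
\epsilon^t(x)_+\le\Big[\frac45g_x+\frac{7v_x}{\tau_0}+\frac2\vartheta\Var_xD^t+\frac{\sigma}{\sqrt{\bar n}}\Big]
+\Big[b_{x,k}+\Big(\tilde\mu_{x,k}-\mu_x-\frac{\sigma}{\sqrt{\bar n}}\Big)_+\Big].
\end{equation}
Given $\Mc$, the variables $\xi$ and the past, episode $t$ visits $x$ with probability $\lambda^t(x)$. So $\Sigma$ is the expected sum of $\epsilon^t(x)_+$ over the actual visits. Batch $k$ is in use for at most $2n_k$ visits. By Lemmas~\ref{l-reward} and~\ref{l-surplus}, the second bracket therefore contributes $\lesssim\Psi$.

For the first bracket we return to the weights $\lambda^t$. By \eqref{e-br} the gaps contribute at most $\frac45\BR(T)$, and the last term contributes at most $\sigma\sqrt{mT}$. Since $V^\star(s)\ge P_xV^\star$, Lemma~\ref{l-var} and \eqref{e-tel} give $\sum_x\lambda^t(x)v_x\le2L^2$. At a greedy pair we have $D^t(s)-P_xD^t=\epsilon^t(x)-g_x\le\epsilon^t(x)$, so Lemma~\ref{l-var} also gives
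\[
\E\sum_{t,x}\lambda^t(x)\Var_xD^t\le4L\Sigma+2L\Omega .
\]
Altogether, for a universal constant $C'$,
\[
\Sigma\le\tfrac45\BR(T)+\tfrac1{150}\Sigma+\tfrac1{300}\Omega+C'\Psi .
\]
Substituting \eqref{e-dec} and rearranging gives $\Sigma\lesssim\Psi$, and so $\BR(T)\lesssim\Psi$. Finally, $2^M$ lies between $\sqrt{qN/m}$ and $2\sqrt{qN/m}$. The two middle terms of $\Psi$ are thus of order $L\sqrt{mN/q}$, which is of order $\sqrt{LSAT/\log A}$.
\end{proof}

\subsection{Proof of the tilting lemma}
\begin{lemma}\label{l-tilt}
Identity \eqref{e-tilt} holds. Moreover, if $f$ takes values in $[0,L]$, $v=\Var_pf$ and $\eta>0$, then
\[
\Var_{p^{-\eta}}f\le e^{\eta L}v,\qquad 0\le pf-p^{-\eta}f\le e^{\eta L}\eta v,
\]
\[
p^\eta f-pf\ge e^{-\eta L}\eta v,\qquad \CE_{1/\eta}(p,f)-pf\le e^{\eta L}\eta v/2 .
\]
\end{lemma}
The case $H=1$ of \eqref{e-tilt} is a classical identity for Dirichlet means \cite{cr}.
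\begin{proof}
Write $P=G/|G|$. Here the $G(y)$ are independent gamma variables with shapes $\kappa\bar P(y)$ and rate one, and their sum $|G|$ is gamma with shape $\kappa$ and is independent of $P$. The distribution $P^{-\eta}$ is the normalization of $Ge^{-\eta f}$. Relative to the law of $G$, this vector has density
\[
e^{\eta\kappa\bar Pf}\exp\big(-|G|(Pe^{\eta f}-1)\big).
\]
Integrating out $|G|$ leaves $e^{\eta\kappa\bar Pf}(Pe^{\eta f})^{-\kappa}$, which proves \eqref{e-tilt}.

The density of $p^z$ relative to $p$ lies in $[e^{-|z|L},e^{|z|L}]$. A variance is a minimum of second moments, so $\Var_{p^z}f$ lies in $[e^{-|z|L}v,e^{|z|L}v]$. The first two derivatives of $z\mapsto\log pe^{zf}$ are $p^zf$ and $\Var_{p^z}f$. The inequalities follow by integration.
\end{proof}

\subsection{Proof of the concentration lemmas}
\begin{lemma}\label{l-conc}
Let $\hat p$ be the empirical distribution of independent samples $s_1,\dots,s_n$ from $p$. Let $f$ be fixed, $v=\Var_pf$, $\tau\ge20L$ and $w=nv/\tau^2$.

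(a) If $|f|\le L$, then $\E\exp\big(\frac n\tau[\CE_\tau(\hat p,f)-pf-2v/\tau]\big)\le1$.

(b) If $0\le f\le L$ and $y\ge4$, then
\[
\Prob\big(\CE_\tau(\hat p,f)+\tau y/n<pf\big)\le\psi(w)e^{-y/2},\qquad \psi(w)=\min(6w^2,e^{-w/10}).
\]
For any sequence $w_k=2^kw_0$ with $w_0>0$, we have $\sum_k\psi(w_k)\le12$ and $\sum_k\psi(w_k)/w_k\le14$.
\end{lemma}
\begin{proof}
Let $z_i=(f(s_i)-pf)/\tau$.

(a) Since $\log y\le y-1$, we have $\frac n\tau(\CE_\tau(\hat p,f)-pf)\le\sum_i(e^{z_i}-1)$. For $z\le1/4$ the second derivative of $\exp(e^z-1)$ is at most $4$, so $\exp(e^z-1)\le1+z+2z^2$. Taking expectations and multiplying over $i$ proves the claim.

(b) The event is null if $w=0$. By Jensen's inequality it implies $-\sum_iz_i>y$. Bennett's bound gives $\E e^{-\beta\sum_iz_i}\le\exp(w(e^\beta-1))$ for $\beta>0$. Taking $\beta=\log(1+1/w)$ bounds the probability by $e\,(w/(1+w))^y$. For $w\le1$ and $y\ge4$ this is at most $e\,w^22^{2-y}\le6w^2e^{-y/2}$. For $w>1$ the minimum defining $\psi$ equals its second argument, so it remains to prove that bound.

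The event is empty unless $\tau y/n\le L$, and in that case $|z_i+y/n|\le1/10$. Let $\varphi(z)=\exp((1-e^z)/2)$. The event says that $\sum_ie^{z_i+y/n}<n$, that is, $\prod_i\varphi(z_i+y/n)>1$. On $[-1/10,1/10]$ we have $\varphi''=\frac{e^z}2(\frac{e^z}2-1)\varphi\le-1/5$. Expanding about $y/n$,
\[
\E\varphi(z_i+y/n)\le\varphi(y/n)-\frac{w}{10n}\le\exp\Big(-\frac y{2n}-\frac w{10n}\Big).
\]
Markov's inequality gives the bound $e^{-y/2-w/10}$.

In the two sums, the terms with $w_k\le1$ contribute at most $8$ and $12$. The other terms contribute at most $\sum_{k\ge0}e^{-2^k/10}<4$ and $2$.
\end{proof}

\begin{lemma}\label{l-reward}
Let $d^\mu_x=\max_k(\mu_x-\tilde\mu_{x,k})_+$, which lies in $[0,\mu_x]$. Then
\[
\E d^\mu_x\lesssim\sigma/\sqrt{\bar n},\qquad
\E\sum_kn_k\big(\tilde\mu_{x,k}-\mu_x-\sigma/\sqrt{\bar n}\big)_+\lesssim\sigma\sqrt{\bar n}.
\]
\end{lemma}
\begin{proof}
The case $\sigma=0$ is immediate, and projection onto $[0,1]$ only reduces the errors. Integrating the sub-Gaussian tail gives, for $y\ge0$ and either sign,
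\[
\E\big(\pm(\hat\mu_{x,k}-\mu_x)-y\big)_+\le2\sigma n_k^{-1/2}e^{-n_ky^2/(2\sigma^2)}.
\]
So the first quantity is at most $2\sigma\sum_kn_k^{-1/2}\min(1,n_k/\bar n)$. The second is at most
\[
\sigma\sum_{n_k\le\bar n}\sqrt{n_k}\Big(2+\sqrt{2\log(\bar n/n_k)}\Big)+2\sigma\sum_{n_k>\bar n}\sqrt{n_k}\,e^{-n_k/(2\bar n)} .
\]
Since $n_k=2^k$, these sums have the stated orders.
\end{proof}

\subsection{Proof of the optimism lemma}
\begin{lemma}\label{l-opt}
For every episode $t$, $\ \E(J^\star-\rho V^t)\lesssim L\sigma/\sqrt{\bar n}+L^2/\tau_0$.
\end{lemma}
\begin{proof}
Let $\eta=200/\tau_0$ and $\zeta=12\eta$, so that $\zeta L\le1$. Let $\delta=\max_x\E d^\mu_x$ and $u(y)=-e^{-\zeta y}$. In the first three steps we fix a pair $x$, drop it from the notation, and fix $f$ with values in $[0,L]$. We write $v=\Var_Pf$.

\emph{Step 1: a lower bound valid for all batches.}
Let $d=\max_{j,k}(Pf-U_{k,j}(f;j))_+$. If $v=0$ then $d=0$. Otherwise put $w_{j,k}=n_kv/\tau_j^2$ and integrate Lemma~\ref{l-conc}(b) to get
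\begin{equation}\label{e-d}
\E[d\mid P]\le\sum_{j,k}\frac{2\tau_j}{n_k}\psi(w_{j,k})e^{-4(j+1)}
\le\frac{28v}{\tau_0}\sum_{j\ge0}2^je^{-4(j+1)}\le\frac v{\tau_0}.
\end{equation}
Say that $j$ \emph{fails} if $U_{k,j}(f;|j-h|)<Pf$ for some $k$. Given $P$, this has probability at most $12e^{-4(|j-h|+1)}$. We have $12e^{-4}\sum_{r\in\mathbb Z}2^{|r|}e^{-4|r|}\le1/4$. Hence, for $z>0$, the probability that some $j$ with $2^{h-j}<z$ fails is at most $\min(1,z)/4$.

Let $\Gamma$ be the minimum of $\xi$ and of the numbers $2^{h-j}$ over failing $j$. Since $\xi$ is independent of the batches,
\begin{equation}\label{e-gamma}
\Prob(\Gamma\ge z\mid P)\ge e^{-z}\big(1-\min(1,z)/4\big)\ge e^{-2z}.
\end{equation}
Define
\[
\uW(f)=\min\{Pf-d,\ F(f;\Gamma)\}\in[0,Pf].
\]
Each of the three terms of \eqref{e-op} is at least $\uW(f)$. Thus $W_k(f)\ge\uW(f)$ for every $k$.

\emph{Step 2: the caps cost no more than a tilt.}
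Let $P'=P^{-\eta}$. Define $d'$ in the same way as $d$, using $P'$ and new batches drawn from $P'$. Put $W'=\min\{Pf-d,\,P'f-d'\}$. We claim that
\begin{equation}\label{e-dom}
\Prob(\uW(f)\ge y)\ge\Prob(W'\ge y)\quad\text{for all }y,
\end{equation}
where the probabilities include the draw of $P$ from the prior. For $y\le\bar Pf$ the left side equals $\Prob(Pf-d\ge y)$, and the claim follows.

For $y>\bar Pf$, let $H(P)=\Prob(Pf-d\ge y\mid P)$. Given $P$, both $-d$ and $\Gamma$ are nondecreasing functions of independent real variables, namely $\xi$ and the values of $f$ at the sampled states. Harris's inequality \cite{harris} states that increasing events in independent variables are nonnegatively correlated. With \eqref{e-gamma} it gives
\[
\Prob(\uW(f)\ge y\mid P)\ge H(P)e^{-\eta\kappa(y-\bar Pf)}.
\]
Whenever $H(P)>0$ we have $\CE_{1/\eta}(P,f)\ge Pf\ge y$. By \eqref{e-tilt}, the expectation of the right side is therefore at least $\E H(P')=\Prob(P'f-d'\ge y)$. This proves \eqref{e-dom}.

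\emph{Step 3: stochastic optimism at one pair.}
The variable $\Delta=Pf-W'$ lies in $[0,L]$ and is at most $d+d'+Pf-P'f$. By \eqref{e-d} and Lemma~\ref{l-tilt}, $\E[\Delta\mid P]\le2\eta v$. We use $e^z\le1+2z$ on $[0,1]$ and $e^z\ge1+z+z^2/3$ on $[-1,1]$ to obtain
\[
\E[e^{-\zeta W'}\mid P]\le e^{-\zeta Pf}(1+4\zeta\eta v)=e^{-\zeta Pf}(1+\zeta^2v/3)\le Pe^{-\zeta f}.
\]
Also $\E e^{\zeta d^\mu}\le e^{2\zeta\delta}$, and $d^\mu$ is independent of the other variables. Let $\varphi$ be convex and nondecreasing. Applying \eqref{e-dom}, and then Jensen's inequality given $P$, yields
\begin{equation}\label{e-icx}
\E\varphi\big(u(\mu-d^\mu+\uW(f))\big)\ge\E\varphi\big(e^{-\zeta(\mu-2\delta)}Pu(f)\big).
\end{equation}

\emph{Step 4: induction over the layers.}
Start from $\uV=0$ and $R=-1$ at the terminal state, and define
\[
\uV(s)=\max_a\big(\mu_x-d^\mu_x+\uW_x(\uV)\big),\qquad
R(s)=\max_ae^{-\zeta(\mu_x-2\delta)}P_xR .
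\]
On layer $l$ we have $0\le\uV\le L-l+1$. By Step 1 and the monotonicity of \eqref{e-op}, backward induction gives $V^t\ge\uV$ for all $t$.

Let $\uV_l$ and $R_l$ be the restrictions to $\Sc_l$. We claim that $\E\Phi(u(\uV_l))\ge\E\Phi(R_l)$ for every convex, coordinatewise nondecreasing $\Phi$. This is an equality for $l=L+1$. For $l\le L$, both $\uV_{l+1}$ and $R_{l+1}$ are independent of the variables attached to layer $l$, and those variables are independent across pairs. So we may condition on $\uV_{l+1}$ and apply \eqref{e-icx} to one pair at a time. This gives $\E\Phi(u(\uV_l))\ge\E\Phi'(u(\uV_{l+1}))$, where
\[
\Phi'(y)=\E\,\Phi\Big(\big(\max_ae^{-\zeta(\mu_x-2\delta)}P_xy\big)_{s\in\Sc_l}\Big).
\]
The function $\Phi'$ is convex and nondecreasing, and $\E\Phi'(R_{l+1})=\E\Phi(R_l)$. The claim follows by induction.

Let $G\in[0,L]$ be the sum of the mean rewards along a trajectory of an optimal policy, so that $\E G=\E J^\star$. The recursion for $R$ gives $\E\rho R\ge\E u(G-2L\delta)$. By the concavity of $u$, the claim at $l=1$, and Hoeffding's lemma,
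\[
u(\E\rho\uV)\ge\E\rho\,u(\uV)\ge\E u(G-2L\delta)\ge u\big(\E J^\star-2L\delta-\zeta L^2/8\big).
\]
Since $u$ is increasing, $\E(J^\star-\rho V^t)\le2L\delta+300L^2/\tau_0$. Lemma~\ref{l-reward} bounds $\delta$.
\end{proof}

\subsection{Proof of the decoupling lemma}
The function $D^t$ depends on the data. We handle this by adapting the profile argument of \cite{zhang}, treating the prior as one more batch.

\begin{lemma}\label{l-dec}
There are random variables $Z_{x,k},Z_x\ge0$ with $\E\big(\sum_{x,k}Z_{x,k}+\sum_xZ_x\big)\lesssim m\Lambda^2$ such that, for all $t$, $x$ and $k$,
\begin{align}
\CE_\vartheta(\hat P_{x,k},D^t)-P_xD^t&\le2\Var_xD^t/\vartheta+\vartheta Z_{x,k}/n_k,\label{e-z1}\\
\bar P_xD^t-P_xD^t&\le\Var_xD^t/\vartheta+\vartheta Z_x/\kappa_x.\label{e-z2}
\end{align}
\end{lemma}
\begin{proof}
For $|f|\le L$ define
\begin{align*}
E_{x,k}(f)&=\exp\big(\tfrac{n_k}\vartheta[\CE_\vartheta(\hat P_{x,k},f)-P_xf-2\Var_xf/\vartheta]\big),\\
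E_x(f)&=\exp\big(\tfrac{\kappa_x}\vartheta[\bar P_xf-\CE_\vartheta(P_x,f)]\big).
\end{align*}
For fixed $f$, Lemma~\ref{l-conc}(a) gives $\E[E_{x,k}(f)\mid P_x]\le1$, and \eqref{e-tilt} gives $\E E_x(f)=1$.

An \emph{order} $\omega$ is a list of pairs in which each pair occurs $\Lambda$ times. There are at most $m^{m\Lambda}$ orders. For $0\le r\le m\Lambda$, let $V^{\omega,r}$ be the value function that the algorithm would compute if each pair had as many full batches as it has occurrences among the first $r$ entries of $\omega$. Put $D^{\omega,r}=V^{\omega,r}-V^\star$. With $\alpha$ ranging over all the indices $(x,k)$ and $x$, let
\[
\Pi_\omega=\prod_\alpha\frac{1+\sum_rE_\alpha(D^{\omega,r})}{m\Lambda+2}.
\]
Fix $\omega$. The restriction of $D^{\omega,r}$ to layer $l+1$ depends only on variables attached to layers after $l$. We integrate out the batches of layer $1$, then its transition distributions, and then do the same for layers $2,\dots,L$ in turn. Each factor has conditional mean at most one, so $\E\Pi_\omega\le1$.

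Let $\hat\omega$ list the batches in the order in which they actually fill, extended by a fixed rule to a full order. Every $D^t$ equals some $D^{\hat\omega,r}$. Put $Z_\alpha=\log(1+\sum_rE_\alpha(D^{\hat\omega,r}))$. Then \eqref{e-z1} holds. So does \eqref{e-z2}, because $e^z\le1+z+z^2$ for $z\le1$ implies $\CE_\vartheta(P_x,f)\le P_xf+\Var_xf/\vartheta$. By Jensen's inequality,
\[
\E\log\Pi_{\hat\omega}\le\log\sum_\omega\E\Pi_\omega\le m\Lambda\log m .
\]
Hence $\E\sum_\alpha Z_\alpha\le m\Lambda\log m+m(\Lambda+1)\log(m\Lambda+2)\lesssim m\Lambda^2$.
\end{proof}

\subsection{Proof of the contender lemma}
Let $g_x^+=\max(g_x,8v_x/\tau_0)$. The \emph{scale} $i_x$ of a pair is the largest $j\le M$ with $8v_x/\tau_j\le g_x^+$. Suppose that $i=i_x<M$. Then $v_x>0$ and $g^+_x\tau_i/v_x\in[8,16)$. Set $\eta_x=12.5/\tau_i$ if this ratio is below $12$, and $\eta_x=17/\tau_i$ otherwise. We call such a pair a \emph{contender} if
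\[
\eta_x\kappa_x\big(\CE_{1/\eta_x}(P_x,V^\star)-\bar P_xV^\star\big)\le q/2 .
\]
These notions depend only on $\Mc$.

\begin{lemma}\label{l-cont}
For each state and each $j<M$, the expected number of contenders of scale $j$ at that state is at most $2e^{q/2}\le2A^{3/4}$. A pair of scale $i<M$ that is not a contender satisfies
\begin{equation}\label{e-room}
\bar P_xV^\star+\frac{q\tau_i}{34\kappa_x}\le P_xV^\star+\frac45g_x^+ .
\end{equation}
\end{lemma}
\begin{proof}
For a pair of scale $i<M$ we have $1.04\,g_x^+\le\eta_xv_x\le1.5625\,g_x^+$ and $\eta_xL\le0.01$. Lemma~\ref{l-tilt} with $f=V^\star$ gives
\begin{equation}\label{e-win}
P_x^{\eta_x}V^\star>P_xV^\star+g_x,\qquad \CE_{1/\eta_x}(P_x,V^\star)\le P_xV^\star+\tfrac45g_x^+ .
\end{equation}
The second inequality and $\eta_x\le17/\tau_i$ give \eqref{e-room}.

Now fix $j<M$, one of the two values $\eta\in\{12.5/\tau_j,17/\tau_j\}$, and a pair $x=(s,a)$. Condition on all transition distributions except $P_x$. This fixes $V^\star$ on the next layer and the values $Q^\star(s,a')$ for $a'\ne a$. Let $H(p)$ be the indicator that
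\[
\mu_x+p^\eta V^\star>\max_{a'\ne a}Q^\star(s,a').
\]
Then $H(P_x^{-\eta})$ indicates that $a$ is the unique optimal action at $s$. If $x$ is a contender with $\eta_x=\eta$, then $H(P_x)=1$ by \eqref{e-win}, and the exponential in \eqref{e-tilt} is at least $e^{-q/2}$. Therefore
\[
\Prob(a\text{ is the unique optimal action at }s)\ge e^{-q/2}\,\Prob(x\text{ is a contender with }\eta_x=\eta).
\]
The left side sums to at most one over $a$. Summing over the two values of $\eta$, and using $q\le\log_2A$, proves the first claim.
\end{proof}

\subsection{Proof of the surplus lemma}
\begin{lemma}\label{l-surplus}
There are random variables $b_{x,k}\ge0$ with $\E\sum_{x,k}n_kb_{x,k}\lesssim m\tau_0/q+Lm\Lambda^2$ such that, for all $t$, $x$ and $k$,
\begin{equation}\label{e-surplus}
W_{x,k}(V^t)-P_xV^t\le\tfrac45g_x^++\tfrac2\vartheta\Var_xD^t+b_{x,k}.
\end{equation}
Here $\frac45g_x^+\le\frac45g_x+7v_x/\tau_0$.
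\end{lemma}
\begin{proof}
Fix $x$, and write $i=i_x$ and $v=v_x$.

\emph{Step 1: the estimates based on data.}
By the Cauchy--Schwarz inequality and monotonicity in the temperature,
\[
\CE_{\tau_j}(\hat P_{x,k},V^t)\le\CE_{\tau_j/2}(\hat P_{x,k},V^\star)+\CE_\vartheta(\hat P_{x,k},D^t).
\]
For a sequence of penalties $\gamma_j=8(r_j+1)$ with $r_j\ge0$, define
\[
c_k(\gamma)=\min_{j\ge i}\Big(\CE_{\tau_j/2}(\hat P_{x,k},V^\star)-P_xV^\star+\frac{\tau_j\gamma_j}{n_k}-\frac{5v}{\tau_i}\Big)_+ .
\]
We have $5v/\tau_i\le\frac45g_x^+$. By \eqref{e-z1}, the minimizing $j\ge i$ therefore satisfies
\begin{equation}\label{e-u}
U_{x,k,j}(V^t;r_j)-P_xV^t\le\tfrac45g_x^++\tfrac2\vartheta\Var_xD^t+c_k(\gamma)+\vartheta Z_{x,k}/n_k .
\end{equation}

Let $X(\gamma)=\sum_kn_kc_k(\gamma)$, and let $\|\cdot\|$ denote the $L^2$ norm given $\Mc$. We claim that
\begin{equation}\label{e-x}
\|X(\gamma)\|\lesssim\sum_{j\ge i}\tau_j\gamma_j^2+L\Lambda\gamma_M .
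\end{equation}
Put $w_{j,k}=n_kv/\tau_j^2$. By Lemma~\ref{l-conc}(a) at temperature $\tau_j/2$, we can write
\[
n_k\big(\CE_{\tau_j/2}(\hat P_{x,k},V^\star)-P_xV^\star\big)=\tau_j(4w_{j,k}+Y_{j,k}/2),\qquad \E[e^{Y_{j,k}}\mid\Mc]\le1 .
\]
Since $y_+^2\le e^y$, we have $\|(Y_{j,k}-z)_+\|\le e^{-z/2}$ for every $z$. We divide the batches into three groups.
\begin{itemize}
\item If $w_{i,k}\ge1$, take $j=i$. Then $n_kc_k\le\tau_i(\gamma_i+Y_{i,k}/2-w_{i,k})_+$, whose norm is at most $\tau_i(\gamma_i-w_{i,k}/2)_++\tau_ie^{-w_{i,k}/2}$. Since $w_{i,k}$ doubles with $k$, these norms sum to $\lesssim\tau_i\gamma_i^2$.
\item If $w_{i,k}<1\le w_{M,k}$, take the $j>i$ with $w_{j,k}\in[1,4)$. Then $\|n_kc_k\|\le\tau_j(17+\gamma_j)$. Each $j$ is used for at most two batches.
\item If $w_{M,k}<1$, take $j=M$. Then $\|n_kc_k\|\le\tau_M(5+\gamma_M)$. There are at most $\Lambda$ such batches.
\end{itemize}
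The triangle inequality now gives \eqref{e-x}. For the two sequences $\gamma_j^{(1)}=8(j+1)$ and $\gamma_j^{(2)}=8(|j-h|+1)$ used in \eqref{e-op}, it yields
\begin{equation}\label{e-x12}
\|X(\gamma^{(1)})\|\lesssim\sqrt{\tau_0\tau_i}+L\Lambda^2,\qquad
\|X(\gamma^{(2)})\|\lesssim\frac{\tau_0}q\big(1+4^{h-i}\big)+L\Lambda^2 .
\end{equation}
When $i=M$ it also yields $\|X(\gamma^{(1)})\|\lesssim L\Lambda^2$.

\emph{Step 2: ordinary pairs.}
Call $x$ \emph{ordinary} if $i<M$, it is not a contender, and $\vartheta Z_x\le q\tau_i/100$. Note that $\tau_02^{h-i}=q\tau_i$ and $\frac1{100}+\frac1{100}<\frac1{34}$. So for an ordinary pair, \eqref{e-z2} and \eqref{e-room} give
\begin{equation}\label{e-f}
F_x(V^t;z)-P_xV^t\le\tfrac45g_x^++\tfrac1\vartheta\Var_xD^t\qquad\text{whenever }z\le2^{h-i}.
\end{equation}
If $\xi_x\le2^{h-i}$, this bounds the second term of \eqref{e-op}. Otherwise we bound the third term. For the index $j\ge i$ in \eqref{e-u}, the two arguments of the maximum are bounded by \eqref{e-u} and \eqref{e-f}. Thus \eqref{e-surplus} holds with
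\[
b_{x,k}=\mathbf 1\{\xi_x>2^{h-i}\}\,c_k(\gamma^{(2)})+\vartheta Z_{x,k}/n_k .
\]
The variable $\xi_x$ is independent of $\Mc$ and of the batches, and $e^{-z}(1+z^2)\le1$ for $z\ge0$. By \eqref{e-x12},
\[
\E\big[\mathbf 1\{\xi_x>2^{h-i}\}X(\gamma^{(2)})\big]\lesssim\tau_0/q+L\Lambda^2 .
\]

\emph{Step 3: the other pairs.}
If $x$ is not ordinary we use the first term of \eqref{e-op}. By \eqref{e-u}, inequality \eqref{e-surplus} holds with $b_{x,k}=c_k(\gamma^{(1)})+\vartheta Z_{x,k}/n_k$. We bound the expectation of $X(\gamma^{(1)})$ in each of the three possible cases.

Pairs of scale $M$ contribute $\lesssim L\Lambda^2$ each. By Lemma~\ref{l-cont} and \eqref{e-x12}, all the contenders together contribute
\[
\lesssim SA^{3/4}\sum_{j}\sqrt{\tau_0\tau_j}+Lm\Lambda^2\lesssim m\tau_0/q+Lm\Lambda^2 .
\]
Finally, let $B$ be the event $\vartheta Z_x>q\tau_i/100$. Markov's inequality gives $\tau_i\Prob(B\mid\Mc)\lesssim L\,\E[Z_x\mid\Mc]/q$. By the Cauchy--Schwarz inequality and \eqref{e-x12},
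\[
\E[\mathbf 1_BX(\gamma^{(1)})\mid\Mc]\lesssim\sqrt{(\tau_0/q)\,L\,\E[Z_x\mid\Mc]}+L\Lambda^2
\le\tau_0/q+L\,\E[Z_x\mid\Mc]+L\Lambda^2 .
\]
Summing over pairs, and bounding the terms in $Z_x$ and $Z_{x,k}$ by Lemma~\ref{l-dec}, completes the proof.
\end{proof}

\subsection{Proof of the variance lemma}
\begin{lemma}\label{l-var}
If $|f|\le L$ and $f$ vanishes at the terminal state, then for every policy $\pi$,
\[
\sum_x\lambda^\pi(x)\Var_xf\le4L\sum_x\lambda^\pi(x)\big(f(s)-P_xf\big)_+-2L\rho f .
\]
\end{lemma}
\begin{proof}
Let $\tilde f=f+L$, which takes values in $[0,2L]$. By \eqref{e-tel} applied to $\tilde f^2-L^2$, the left side equals
\[
\sum_x\lambda^\pi(x)\big(\tilde f(s)^2-(P_x\tilde f)^2\big)+L^2-\rho\tilde f^2 .
\]
Now use $\tilde f(s)^2-(P_x\tilde f)^2\le4L(f(s)-P_xf)_+$ and $L^2-\tilde f^2\le-2Lf$.
\end{proof}

\section{Proof of the lower bound}

We embed many independent bandits in an MDP. The following lemma is a version of the change of measure argument of \cite{auer} for independent priors.

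\begin{lemma}\label{l-bandit}
Consider a bandit with one arm of known mean $\theta_0$ and $A-1$ arms whose means $\theta_a$ are independent and identically distributed, with $\Prob(\theta_a>\theta_0)\le1/(2A)$. Let $\Delta,\delta>0$. Let $I_0\subset(-\infty,\theta_0-\Delta]$ and $I_1\subset[\theta_0+\delta,\infty)$ have prior probabilities at least $c_0$ and $c_0/A$. Suppose that the Kullback--Leibler divergence from the law of an observation at any mean in $I_0$ to its law at any mean in $I_1$ is at most $\chi$. If $n\chi\ge1/2$, then every algorithm has Bayes regret at least $\frac{c_0}{64}\min(A\Delta/\chi,\ n\delta)$ over $n$ rounds.
\end{lemma}
\begin{proof}
Let $n_a$ count the pulls of the unknown arm $a$. Let $B_a$ be the event that no other arm has mean above $\theta_0$. It is independent of $\theta_a$ and has probability at least $1/2$. For $r=0,1$ put $\nu_{a,r}=\E[n_a\mid B_a,\ \theta_a\in I_r]$.

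Fix the other means, and move $\theta_a$ from a point of $I_0$ to a point of $I_1$. The divergence between the laws of the history is at most $\chi$ times the expected number of pulls of $a$ at the first point. Pinsker's inequality, followed by averaging and Jensen's inequality, gives
\[
\nu_{a,1}\le\nu_{a,0}+n\sqrt{\chi\nu_{a,0}/2}.
\]
So for each $a$, either $\nu_{a,0}\ge1/(8\chi)$ or $\nu_{a,1}\le n/2$.

The regret is at least $\sum_a(c_0/2)\Delta\nu_{a,0}$. The events $B_a\cap\{\theta_a\in I_1\}$ are disjoint, so it is also at least $\sum_a(c_0/(2A))\,\delta(n-\nu_{a,1})$. Averaging these two bounds and using $A-1\ge A/2$ gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t-lower}]
We construct one prior for each of the two terms and use the one with the larger bound. Deterministic transitions are given $\kappa_x=1$.

In both constructions $\rho$ is uniform on $S'$ states, and the initial state determines which bandits an episode visits. Put $n=\lfloor N/(2S')\rfloor$. For large $N$, each bandit is visited at least $n$ times with probability at least $1/2$. Given the sequence of initial states, the rest of the MDP can be simulated independently of a given bandit. So Lemma~\ref{l-bandit} applies to its first $n$ visits. By \eqref{e-br}, the regrets of the bandits add.

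\emph{Transitions.}
Layers $2,\dots,L$ contain three deterministic chains, with known mean rewards $1$, $0$ and $\theta_0$ per step. Layer $1$ contains the other $S'=S-3(L-1)\ge S/4$ states and pays nothing. At each of these states, one action leads to the third chain. Each other action leads to the first chain with probability $\theta_a$, and otherwise to the second. The $\theta_a$ are independent $\mathrm{Beta}(\kappa/2,\kappa/2)$ variables with $\kappa=n/A$. Each initial state is thus a Bernoulli bandit whose gaps are multiplied by $L-1$.

Let $\varsigma=1/(2\sqrt{\kappa+1})$ be the standard deviation of $\theta_a$. Let $z$ be the point at which the standard normal tail equals $1/(4A)$, so that $1\le z\le2\sqrt{\log A}$. Take
\[
\Delta=z\varsigma,\quad\delta=\varsigma/z,\quad\theta_0=\tfrac12+\Delta,\quad
I_0=[\tfrac12-\varsigma,\tfrac12],\quad I_1=[\theta_0+\delta,\theta_0+2\delta].
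\]
As $N\to\infty$, the variable $(\theta_a-\frac12)/\varsigma$ converges in law to a standard normal, whose density we call $\varphi$. So $\Prob(\theta_a>\theta_0)\to1/(4A)$, and the probability of $I_0$ tends to a limit above $1/3$. The probability of $I_1$ tends to a limit that is at least
\[
\frac{\varphi(z+2/z)}z\ge e^{-4}\,\frac{\varphi(z)}z\ge\frac{e^{-4}}{4A}.
\]
Points of $I_0$ and $I_1$ are at most $4\Delta$ apart, and the Bernoulli divergence is at most $(\theta-\theta')^2/(\theta'(1-\theta'))$. Hence for large $N$ the lemma applies with $c_0=e^{-4}/8$ and $\chi=80\Delta^2$. Both $A\Delta/\chi$ and $n\delta$ are of order $\sqrt{An}/z$. The total regret is therefore at least a universal multiple of $LS'\sqrt{An/\log A}$, which is of order $\sqrt{LSAT/\log A}$.

\emph{Rewards.}
Suppose $\sigma>0$. Take $S'=\lfloor S/L\rfloor$ disjoint deterministic chains of length $L$, and leave any other states unreachable. The reward noise is $\mathcal N(0,\sigma^2)$. Let $\Delta=\delta=\sigma\sqrt{A/n}$, which is at most $1/2$ for large $N$. At every state one action has known mean $\theta_0=\Delta$. Each other action independently has mean $2\Delta$ with probability $1/(2A)$, and mean $0$ otherwise.

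The lemma applies with $I_0=\{0\}$, $I_1=\{2\Delta\}$, $c_0=1/2$ and $\chi=2A/n$. Each of the $LS'$ bandits contributes at least a universal multiple of $\sigma\sqrt{An}$, and $LS'\sigma\sqrt{An}$ is of order $\sigma\sqrt{SAT}$.
\end{proof}

\end{document}
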